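\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The LASSO Risk for Deconvolution and Super-Resolution, and the Asymptotic Consistency of ISTA with the Median Absolute Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
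\maketitle

\begin{abstract}
The high-dimensional limit of the LASSO is known for random measurement matrices, but the methods behind it do not apply to the deterministic matrices of deconvolution and super-resolution.
In this paper, we establish the limit for these matrices, including every finite filter, the truncated DCT, and band-limited filters in any dimension.
For Bernoulli-Gaussian signals of any density and any positive noise level, the mean squared error of every LASSO solution converges to a deterministic value, locally uniformly in the regularization parameter.
The value is given by a convex problem over stationary random fields, whose minimizer is unique even when the filter removes most of the spectrum.
We deduce the asymptotic consistency of the iterates of ISTA with the median absolute deviation, locate its fixed points, and show that an averaged version converges in a number of iterations that does not depend on the problem size.
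\end{abstract}

\section{Introduction}

In sparse deconvolution and super-resolution, a spike train $x_0\in\R^N$ is observed through a fixed filter,
\begin{align} \label{model}
y=Ax_0+w,\qquad w\sim\mathcal N(0,\sigma^2I).
\end{align}
The classical signal model has independent Bernoulli-Gaussian entries \cite{kormylo}. The classical estimator is the LASSO \cite{taylor,tibshirani}, whose solution set is
\begin{align} \label{lasso}
\mathcal S(\lambda)=\argmin_x F_\lambda(x),\qquad F_\lambda(x)=\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .
\end{align}
A solution can be computed by the Iterative Soft-Thresholding Algorithm (ISTA) \cite{daubechies}, which uses the map $\soft(z,t)=\mathrm{sign}(z)(|z|-t)_+$. To avoid tuning $\lambda$, Feng and Selesnick \cite{feng} set the threshold by the median absolute deviation (MAD):
\begin{align} \label{aista}
z^k=x^k+\mu A^T(y-Ax^k),\qquad x^{k+1}=\soft\big(z^k,\gamma\median(|z^k|)\big),\qquad \gamma>1 .
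\end{align}
They show that the fixed points of \eqref{aista} are LASSO solutions and study their local stability.

Their experiments suggest a further property, which they call \emph{asymptotic consistency}. When $N$ grows with the spike density and the noise level fixed, the mean squared error (MSE) $\|x-x_0\|_2^2/N$ concentrates at a deterministic value. They observe this for a moving average filter and, except at the lowest noise level, for the truncated DCT matrix. They leave the behavior for such deterministic matrices as an open problem. To our knowledge, it is open even for the LASSO with a fixed $\lambda$.

Two lines of work come close. The first gives exact limits for random designs. Bayati and Montanari \cite{bayati} found the limiting LASSO risk for Gaussian matrices, and Miolane and Montanari \cite{miolane} made the convergence uniform in $\lambda$. There are extensions to correlated Gaussian designs \cite{celentano} and to rotationally invariant designs \cite{gerbelot}. Dudeja, Sen and Lu \cite{dudeja} reach nearly deterministic matrices. However, they need the off-diagonal entries of $A^TA$ to be $O(N^{-1/2+\epsilon})$, and their result on minimizers needs strong convexity. For a fixed filter, neighboring columns have correlation of order one.

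The second line treats fixed filters. It gives recovery and stability guarantees when the spikes are separated, have bounded local density, or admit a nondegenerate dual certificate \cite{donoho,candes,duval}. It does not give the limiting error of a long Bernoulli-Gaussian signal, which contains arbitrarily long runs of adjacent spikes. Table \ref{table} compares the settings.

\begin{table}[t]
\centering
\caption{Results on the estimation error for different designs}
\label{table}
\begin{tabular}{|l|l|l|}
\hline
Design & Main restriction & Result\\
\hline
Random & Gaussian or rotationally invariant & exact limit \cite{bayati,miolane,celentano,gerbelot}\\
Nearly deterministic & incoherent columns, strong convexity & exact limit \cite{dudeja}\\
Fixed filter & conditions on the spike positions & recovery and error bounds \cite{donoho,candes,duval}\\
Fixed filter & i.i.d.\ spikes of any density & exact limit (this paper)\\
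\hline
\end{tabular}
\end{table}

The difficulty is the lack of strong convexity. The fit $A\bar x$ of a solution $\bar x$ is a Lipschitz function of $y$, so the prediction error concentrates. But a band-limited $A$ has a null space of dimension proportional to $N$, and submatrices with exponentially small singular values, so the fit does not control $\bar x$. Ergodicity alone does not help. For the design $(Ax)_i=x_{2i}+x_{2i+1}$, which is invariant under shifts by two, the MSEs of different LASSO solutions differ by a constant.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove that the LASSO has a unique high-dimensional limit for convolution designs in any dimension (Theorem \ref{thm:main}). There is a continuous deterministic function $R$ such that, for all $0<\lambda_-<\lambda_+$,
\begin{align} \label{risk}
\sup_{\lambda\in[\lambda_-,\lambda_+]}\ \sup_{\bar x\in\mathcal S(\lambda)}\Big|\frac1N\|\bar x-x_0\|_2^2-R(\lambda)\Big|\to0\quad\text{in probability.}
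\end{align}
We assume no separation, incoherence or strong convexity. The bandwidth, the spike density and the noise level $\sigma>0$ are arbitrary.
\item We show that the fixed points of \eqref{aista} are governed by one deterministic scalar equation. For all but countably many $\gamma>\gamma_0$, the fixed points with the largest $\lambda$ are asymptotically consistent. Here $\gamma_0$ is finite, and equals $1$ for every finite filter (Theorem \ref{thm:fixed}).
\item We prove that every iterate of \eqref{aista} is asymptotically consistent (Proposition \ref{prop:se}). An averaged version of \eqref{aista} reaches a LASSO solution that solves the scalar equation, to any accuracy, in a number of iterations independent of $N$ (Theorem \ref{thm:global}).
\end{enumerate}

We pass to a problem on the infinite lattice, in the spirit of the objective method \cite{aldous}. As in \cite{bayati}, we show that the equicorrelation set is too small to support a null vector of $A$. The random matrix estimates used there are replaced by a derivative with respect to the noise and an uncertainty principle. A separate argument shows that a few large entries cannot carry a part of the MSE.

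\section{Problem Setup and the Limit Problem}

In this section, we specify the designs and signals, and define the problem that the LASSO converges to.

\subsection{Convolution Designs}

We give $\T^d=(\R/2\pi\Z)^d$ the maximum distance and the normalized Lebesgue measure $|\cdot|$. For $u\in\ell^2(\Z^d)$, we write $\hat u(\omega)=\sum_ju_je^{-\ii j\cdot\omega}$. The letter $K$ denotes constants that do not depend on $N$ and may change from line to line.

\begin{definition}
A frequency response is an even Borel function $a:\T^d\to[0,1]$ whose passband $\Omega=\{a>0\}$ has positive measure, and which satisfies, for some $\beta\in(0,1]$,
\begin{align} \label{reg}
\int\osc_t(\omega)\,d\omega\le Kt^\beta\quad\text{for all }t>0 .
\end{align}
Here $\osc_t(\omega)$ is the oscillation of $a$ on the open ball of radius $t$ around $\omega$.
\end{definition}

The bound $a\le1$ is a normalization. Condition \eqref{reg} holds if $a$ is H\"older continuous apart from jumps along finitely many Lipschitz hypersurfaces. It implies that $a$ is continuous almost everywhere, and hence Riemann integrable.

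\begin{definition}
Let $\Lambda=\{0,\dots,n-1\}^d$ and $N=n^d$. Let $J$ be one of the following isometries from signals on $\Lambda$ to signals on the discrete torus $\Z_{n'}^d$:
\begin{itemize}
\item periodic: $n'=n$, and $J$ is the identity;
\item zero: $n'=2n$, and $J$ pads with zeros;
\item reflective: $n'=2n$, and $J$ is $2^{-d/2}$ times the extension that is invariant under each reflection $j_l\mapsto-1-j_l$. In this case $a$ must be even in each variable.
\end{itemize}
Let $B$ be the circulant matrix on $\Z_{n'}^d$ with eigenvalue $a(\theta)$ at each grid frequency $\theta\in(2\pi/n')\Z_{n'}^d$. A matrix $A$ is a convolution design if $A^TA=J^TB^2J$.
\end{definition}

Both deterministic problems of \cite{feng} are of this type. Full convolution with a finite filter $h$ has $a=|\hat h|$ and the zero rule, once $n$ exceeds the filter length. The first $\lceil\delta n\rceil$ rows of the orthonormal DCT-II have $a=1_{\{|\omega|<\pi\delta\}}$ and the reflective rule, because $\cos(\pi k(j+\frac12)/n)$ is an eigenvector of $B$ with eigenvalue $a(\pi k/n)$. Fourier measurements of an image on a disc, an annulus or a symmetric wedge are also covered.

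The entries of $x_0$ are i.i.d.\ and independent of $w$. Their law is a symmetric finite mixture of Gaussian laws, with point masses allowed. This includes the Bernoulli-Gaussian law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$ for every $\rho\in(0,1]$. The signal law, $a$, the boundary rule and $\sigma>0$ are fixed as $n\to\infty$. The median of $N$ numbers is the $\lceil N/2\rceil$-th smallest.

The residual $r(\lambda)=y-A\bar x$ is the same for all $\bar x\in\mathcal S(\lambda)$. It is the projection of $y$ onto $\{u:\|A^Tu\|_\infty\le\lambda\}$ \cite{tibshirani2012}. We write $c(\lambda)=A^Tr(\lambda)$. The optimality condition reads $|c_i(\lambda)|\le\lambda$ and $c_i(\lambda)\bar x_i=\lambda|\bar x_i|$.

\subsection{The Stationary LASSO Problem}

Attach to the sites $i\in\Z^d$ i.i.d.\ labels $(X_i,W_i',W_i'')$ with independent components. Here $X_i$ has the signal law, and $W_i',W_i''$ are standard Gaussian. For a function $\zeta$ of the labels, let $\zeta_i$ be the same function of the labels translated by $i$, and let $\zeta_\Lambda=(\zeta_i)_{i\in\Lambda}$. Thus a random variable $\zeta=\zeta_0$ is identified with a stationary field.

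The solutions, the vector $c(\lambda)$ and the iteration \eqref{aista} depend only on $A^TA$ and $A^Ty$. The law of $(x_0,A^Ty)$ depends on $A$ only through $A^TA$. So from now on we replace $A$ by the symmetric matrix $(A^TA)^{1/2}$, and we realize all problem sizes on one space by
\begin{align} \label{coupling}
x_0=X_\Lambda,\qquad w=\sigma AW'_\Lambda+\sigma(I-A^2)^{1/2}W''_\Lambda .
\end{align}
This form of the noise smooths the signal law and makes Gaussian concentration available.

\begin{lemma} \label{lem:lip}
There is an odd Lipschitz function $g$ with $X_i+\sigma W_i'=g(Z_i')$, where $Z=(Z_i',W_i'')_{i\in\Z^d}$ is a family of independent standard Gaussians. Consequently, $y$ is an odd $K$-Lipschitz function of $Z$.
\end{lemma}
\begin{IEEEproof}
The law of $X+\sigma W'$ is a symmetric finite mixture of nondegenerate Gaussians. Let $g$ be the increasing map that sends $\mathcal N(0,1)$ to it, and put $Z_i'=g^{-1}(X_i+\sigma W_i')$. For $z\ge0$, $g'(z)$ is the hazard rate of $\mathcal N(0,1)$ at $z$ divided by that of the mixture at $g(z)$. The former is at most $1+z$. The latter is at least the smallest hazard rate of a component, hence at least $(1+g(z))/K$. Also $g(z)\ge\sigma z$, since $\PP(|X+\sigma W'|\le t)\le\PP(|\sigma W'|\le t)$. So $g'$ is bounded. Finally, $y=Ag(Z'_\Lambda)+\sigma(I-A^2)^{1/2}W''_\Lambda$ and $\|A\|\le1$.
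\end{IEEEproof}

Let $\HH$ be the Hilbert space of real square-integrable functions of the labels that change sign when all labels change sign. Elements that depend on finitely many labels are dense in $\HH$, and they have bounded spectral densities. The translations are commuting unitary operators, so the spectral theorem defines the filter $\sA$ on $\HH$ with frequency response $a$. It is a self-adjoint contraction. Put
\[
W=\sA W'+(I-\sA^2)^{1/2}W'',\qquad Y=\sA X+\sigma W .
\]
The field $W$ is white Gaussian noise independent of $X$, so $Y$ is the model \eqref{model} on $\Z^d$.

\begin{definition}
The stationary LASSO problem is to minimize
\begin{align} \label{limit}
\mathcal F_\lambda(\xi)=\tfrac12\E(Y-\sA\xi)^2+\lambda\E|\xi|\quad\text{over }\xi\in\HH .
\end{align}
We say that random vectors $v\in\R^\Lambda$ track $\zeta\in\HH$, and write $v\approx\zeta$, if $\E\|v-\zeta_\Lambda\|_2^2=o(N)$.
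\end{definition}

For $a\equiv1$, the minimizer is the scalar denoiser $\soft(X+\sigma W,\lambda)$.

If $v\approx\zeta$, the ergodic theorem shows that $\|v\|_2^2/N\to\E\zeta^2$ in $L^1$. It also shows that the empirical law of the entries of $v$ converges in probability to the law of $\zeta$, in the Wasserstein distance $\mathcal W_2$. The same holds for joint empirical laws of several vectors.

Let $\mathbb D$ be the Gaussian Sobolev space of square-integrable functions $\zeta$ of $Z$ with $\E\|\nabla\zeta\|_2^2<\infty$. We use four standard facts \cite[Secs.~1.2, 1.3 and 2.1]{nualart}.
\begin{itemize}
\item If $\zeta^k\to\zeta$ in $L^2$ and the gradients are bounded in $L^2$, then $\zeta\in\mathbb D$ and the gradients converge weakly.
\item If $\zeta\in\mathbb D$ and $t\in\R$, then $\nabla\zeta=0$ almost surely on $\{\zeta=t\}$.
\item If $\nabla\zeta=0$ almost surely, then $\zeta$ is constant.
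\item If $\zeta\in\mathbb D$, the support of its law is an interval.
\end{itemize}
By the last fact, $|\zeta|$ has a unique median. Medians therefore converge along any sequence of laws that converges weakly to the law of $|\zeta|$.

\begin{lemma} \label{lem:track}
Let $v\approx\zeta$.
\begin{enumerate}
\item If $f$ is continuous on $[0,1]$, then $f(A^2)v\approx f(\sA^2)\zeta$. In particular, $Av\approx\sA\zeta$ and $y\approx Y$.
\item Let $u$ be a finitely supported real sequence. Suppose that $\sum_ju_jv_{i+j}$ is an $(\ell+o(1))$-Lipschitz function of $Z$, uniformly over the $i$ for which it is defined. Then $\sum_ju_j\zeta_j\in\mathbb D$, and its gradient has norm at most $\ell$ almost surely.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) By iteration and polynomial approximation, it suffices to treat $f(s)=s$. Since $A^2$ and $\sA^2$ are contractions, we may assume that $v=\zeta_\Lambda$ and that the spectral density of $\zeta$ is bounded by a constant $K_\zeta$. Then $K_\zeta$ also bounds the norm of the covariance matrix of $\zeta_\Lambda$.

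Let $p$ be a Fej\'er mean of $a^2$. Let $B_p$ and $\sA_p$ be the circulant matrix and the filter with response $p$. The vectors $J^TB_pJ\zeta_\Lambda$ and $(\sA_p\zeta)_\Lambda$ agree except at $O(n^{d-1})$ sites near the boundary, where they have bounded variance. Moreover,
\begin{align*}
\E\|J^T(B^2-B_p)J\zeta_\Lambda\|_2^2&\le K_\zeta\|B^2-B_p\|_F^2\le2^dK_\zeta N\big(\|a^2-p\|_{L^2}^2+o(1)\big),\\
\E(\sA^2\zeta-\sA_p\zeta)^2&\le K_\zeta\|a^2-p\|_{L^2}^2 ,
\end{align*}
where the first line uses Riemann integrability. Now let $p\to a^2$ in $L^2$.

2) By averaging over $i$, there are sites $i=i_N$ with $\E|\sum_ju_j(v_{i+j}-\zeta_{i+j})|^2\to0$. Translating the labels by $-i_N$ shows that $\sum_ju_j\zeta_j$ is an $L^2$ limit of $(\ell+o(1))$-Lipschitz functions of $Z$. Their gradients converge weakly, and an almost sure bound on the norm is preserved under weak limits.
\end{IEEEproof}

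\section{Property of the LASSO Solutions}

In this section, we prove that \eqref{limit} has a unique minimizer and that all LASSO solutions approach it.

\subsection{Moment Bounds}

The objective only gives $\|\bar x\|_1=O(N)$, which would allow an MSE of order $N$. We show that all empirical moments of $\bar x$ are bounded. Fix $0<\lambda_-<\lambda_+$, and let $\hat\lambda$ be any random variable with values in $[\lambda_-,\lambda_+]$. Put $N'=(n')^d$, and $[v]_q=(\E\|v\|_q^q/N')^{1/q}$ for a random $v\in\R^{N'}$.

\begin{lemma} \label{lem:res}
Let $D\in\R^{N'\times N}$ be deterministic, with $\|D\|\le1$ and with rows of Euclidean norm at most $\epsilon\le1$. Then, with $K$ independent of $q$, $\epsilon$, $D$ and $\hat\lambda$,
\[
[Dy]_q+[Dr(\hat\lambda)]_q\le K\sqrt{q\epsilon}\quad\text{for all }q\ge4 .
\]
\end{lemma}
\begin{IEEEproof}
An $\ell$-Lipschitz function of $Z$ differs from its mean by at most $K\ell\sqrt q$ in $L^q$ \cite{ledoux}. For fixed $\lambda$, both $y$ and $r(\lambda)$ are odd $K$-Lipschitz functions of $Z$. So the entries of $Dy$ and $Dr(\lambda)$ are centered and have $L^q$ norm at most $K\epsilon\sqrt q$. This proves the bound for $y$. It also shows that $f(\lambda)=(N')^{-1/q}\|Dr(\lambda)\|_q$ has mean at most $K\epsilon\sqrt q$.

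Interpolation between $\ell_2$ and $\ell_\infty$ gives $\|Du\|_q\le\sqrt\epsilon\|u\|_2$. Hence $f(\lambda)$ is a $K\sqrt\epsilon\,(N')^{-1/q}$-Lipschitz function of $Z$. Take $N'$ equally spaced values of $\lambda$, and bound the maximum of $|f-\E f|^q$ over them by the sum. The factors $N'$ cancel, so the maximum of $f$ on this grid has $L^q$ norm at most $K\sqrt{q\epsilon}$.

Finally, $r(\lambda)/\lambda$ is the projection of $y/\lambda$ onto a fixed convex set containing $0$. Thus $\|r(\lambda)-r(\lambda')\|_2\le2|\lambda-\lambda'|\,\|y\|_2/\lambda_-$. Rounding $\hat\lambda$ to the grid changes $f$ by at most $K\sqrt\epsilon\|y\|_2/N'$, whose $L^q$ norm is at most $K\sqrt{q\epsilon}$.
\end{IEEEproof}

\begin{proposition} \label{prop:moment}
For every $q\ge2$, there is a constant $K_q$ such that, for all $N$,
\[
\E\sup_{\lambda\in[\lambda_-,\lambda_+]}\ \sup_{\bar x\in\mathcal S(\lambda)}\|\bar x\|_q^q\le K_qN .
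\]
\end{proposition}
\begin{IEEEproof}
The pairs $(\lambda,\bar x)$ form a compact set with closed graph in $y$, so the supremum is attained by a measurable choice. It suffices to bound all moments of an arbitrary measurable choice $\bar x\in\mathcal S(\hat\lambda)$. Write $r=r(\hat\lambda)$ and $v=J\bar x$.

\emph{Optimality on the torus.} Let $BJ=QA$ be the polar decomposition. Then $\|Q\|\le1$ and $J^TBQr=Ar=c(\hat\lambda)$. Under the reflective rule, $B$ preserves the range of $J$, so $BQr=Jc(\hat\lambda)$. Under each of the three rules, the optimality condition therefore gives
\begin{align} \label{kkt_torus}
\ell|v_j|\le v_j(BQr)_j\quad\text{for all }j\in\Z_{n'}^d,\qquad\ell=2^{-d/2}\lambda_- .
\end{align}

\emph{Splitting the passband.} Let $0<t<1$. Call a grid frequency good if $a>t$ at all grid frequencies within distance $t$ of it. Let $\Pi$ be the projection onto the good frequencies, and write
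\[
BQ=D+D',\qquad D=B(I-\Pi)Q,\qquad D'=B\Pi Q .
\]
Suppose that $\theta$ is not good. If $t<2\pi/n'$, then $a(\theta)\le t$. Otherwise, $a(\theta)\le t+\osc_{2t}(\omega)$ for every $\omega$ within distance $\pi/n'$ of $\theta$. By \eqref{reg}, each row of $D$ has squared norm at most
\begin{align} \label{rows}
\frac1{N'}\sum_{\theta\text{ not good}}a(\theta)^2\le Kt^\beta .
\end{align}

\emph{A pointwise bound.} Let $b=\lfloor tn'/2\pi\rfloor+1$, and consider the Fej\'er kernel
\[
\phi_j=\prod_{l=1}^d\Big|\frac1b\sum_{k=0}^{b-1}e^{2\pi\ii kj_l/n'}\Big|^2 .
\]
It satisfies $\phi\ge0$, $\phi_0=1$ and $\|\phi\|_1=(n'/b)^d\le(2\pi/t)^d$. Its frequencies lie within distance $t$ of $0$. So for every $i$, the sequence $j\mapsto\phi_{i-j}(D'r)_j$ has frequencies only in $\{a>t\}$. Its inner product with $v$ does not change if $v$ is replaced by its projection $v'$ onto those frequencies. With entrywise products, this says that $\phi*(v\,D'r)=\phi*(v'\,D'r)$.

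Put $s=8d/\beta$, and note that $|e|\le\frac\ell2+\frac\ell2(2|e|/\ell)^s$ for real $e$. We convolve \eqref{kkt_torus} with $\phi$, apply this inequality to the entries of $Dr$, and absorb one term on the left. This gives
\begin{align} \label{pointwise}
|v|\le\phi*|v|\le\frac2\ell\,\phi*\big(|v'|\,|D'r|\big)+\phi*\big(|v|\,(2|Dr|/\ell)^s\big).
\end{align}

\emph{Closing the estimate.} We have $v'=PBv=PQ(y-r)$, where $P$ is the circulant matrix with response $1_{\{a>t\}}/a$, so $\|P\|\le1/t$. For $q\ge2$, Lemma \ref{lem:res} and \eqref{rows} give
\[
[v']_{2q}\le K\sqrt q/t,\qquad[D'r]_{2q}\le K\sqrt q,\qquad[Dr]_{2qs}\le K\sqrt q\,t^{\beta/4}.
\]
The inequalities of Young and H\"older, applied to \eqref{pointwise}, now yield
\[
[v]_q\le Kq\,t^{-d-1}+Kq^{s/2}t^d\,[v]_{2q},
\]
with $K$ independent of $q$ and $t$. Let $\kappa=1+4(d+1)/\beta$ and $t=\eta q^{-4/\beta}$. For a small enough constant $\eta$, we obtain
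\[
[v]_q\le Kq^\kappa+2^{-\kappa-1}[v]_{2q}\quad\text{for all }q\ge2 .
\]
For each fixed $N$, the number $M_*=\sup_{q\ge2}q^{-\kappa}[v]_q$ is finite. Indeed, $\|\bar x\|_1\le\|y\|_2^2/(2\lambda_-)$, whose $L^q$ norm is $O(q)$. The last display gives $M_*\le K+M_*/2$, so $M_*\le2K$ for all $N$.
\end{IEEEproof}

\subsection{An Uncertainty Principle}

We call a random set $S\subset\Z^d$ \emph{equivariant} if $S=\{i:\zeta_i=1\}$ for a measurable $\{0,1\}$-valued function $\zeta$ of the labels. Its density is $|S|=\PP(0\in S)$. For a Borel set $\Theta\subset\T^d$, let $V(S,\Theta)$ be the space of complex $f\in\ell^2(\Z^d)$ such that $f$ vanishes outside $S$ and $\hat f$ vanishes almost everywhere outside $\Theta$.

The next lemma is a completeness statement for random exponentials. Results of this kind are known for randomly perturbed and determinantal frequencies \cite{seip,lyons,ghosh}, and for specially constructed deterministic ones \cite{bertolini}. Our set is defined implicitly by the LASSO, so we prove a version that uses only equivariance.

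\begin{lemma} \label{lem:up}
If $S$ is equivariant and $|S|+|\Theta|\le1$, then $V(S,\Theta)=\{0\}$ almost surely.
\end{lemma}
\begin{IEEEproof}
Consider the uniformly bounded operators on $\ell^2(\Z^d)$ that depend measurably on the labels and are translated along with them. They form a von Neumann algebra. By stationarity, $\tau(T)=\E\langle Te_0,e_0\rangle$ is a faithful trace on it, where $e_0$ is the unit vector at the origin. The projections onto the sites $S$ and onto the frequencies $\Theta$ belong to this algebra and have traces $|S|$ and $|\Theta|$.

Let $k(S,\Theta)$ be the trace of the projection onto $V(S,\Theta)$. Kaplansky's formula \cite[Ch.~V]{takesaki} states that $\tau(P\vee P')+\tau(P\wedge P')=\tau(P)+\tau(P')$ for projections $P,P'$. It gives
\begin{align} \label{kaplansky}
k(S,\Theta)-k(S^c,\Theta^c)=|S|+|\Theta|-1 .
\end{align}
Since $k$ is increasing in both arguments, \eqref{kaplansky} implies
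\begin{align} \label{klip}
|k(S,\Theta)-k(S',\Theta')|\le|S\triangle S'|+|\Theta\triangle\Theta'| .
\end{align}

Suppose that $k(S,\Theta)>0$. Then $k(S^c,\Theta^c)>0$ as well, by \eqref{kaplansky}. By \eqref{klip}, there are compact sets $\Theta_1\subset\Theta$ and $\Theta_2\subset\Theta^c$, and an equivariant set $S'$ for which the event $\{0\in S'\}$ depends on finitely many labels, such that
\[
k(S',\Theta_1)>0,\qquad k(S'^c,\Theta_2)>0 .
\]
Let $\mathcal E$ be the event that some $f\in\ell^2$ has $f_0\ne0$, vanishes outside $S'\cup\{0\}$, and has Fourier support at positive distance from $\Theta_2$. This event is measurable: it is a countable union of events on which the projection of $e_0$ onto a space $V(S'\cup\{0\},\cdot)$ is nonzero. It has positive probability because $k(S',\Theta_1)>0$.

Take such an $f$ and a site $j\ne0$. Replace $f_l$ by $(1-e^{\ii\theta\cdot(l-j)})f_l$, where $\theta$ is small and $\theta\cdot j\notin2\pi\Z$. The new sequence vanishes at $j$ and not at $0$. Its Fourier support is still at positive distance from $\Theta_2$. Hence $\mathcal E$ is unaffected by finitely many changes in $S'$, and so by finitely many changes in the labels. Kolmogorov's zero-one law gives $\PP(\mathcal E)=1$.

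On $\mathcal E$, every $h\in V(S'^c,\Theta_2)$ satisfies $0=\langle f,h\rangle=f_0\overline{h_0}$, so $h_0=0$. Thus $k(S'^c,\Theta_2)=0$, a contradiction.
\end{IEEEproof}

\subsection{Density of the Equicorrelation Set}

We first construct a minimizer of \eqref{limit}. For $0<\mu\le2$, the map
\[
\sT_\lambda\xi=\soft\big(\xi+\mu\sA(Y-\sA\xi),\mu\lambda\big)
\]
is nonexpansive on $\HH$. An element $\xi$ is a fixed point if and only if $C=\sA(Y-\sA\xi)$ satisfies
\begin{align} \label{kkt}
|C|\le\lambda\quad\text{and}\quad C\xi=\lambda|\xi|\quad\text{almost surely.}
\end{align}
By convexity, such a $\xi$ minimizes $\mathcal F_\lambda$.

\begin{lemma} \label{lem:exist}
For every $\lambda>0$, some $\xi\in\HH$ satisfies \eqref{kkt}. For any such $\xi$, we have $c(\lambda)\approx C$. Moreover, the vector $e=C_\Lambda-A(y-A\xi_\Lambda)$ satisfies $\E\|e\|_2^2=o(N)$, and for all $h\in\R^\Lambda$,
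\begin{align} \label{energy}
F_\lambda(\xi_\Lambda+h)-F_\lambda(\xi_\Lambda)\ge\tfrac12\|Ah\|_2^2+\sum_{i\in\Lambda}(\lambda-|C_i|)|h_i|+\langle e,h\rangle .
\end{align}
\end{lemma}
\begin{IEEEproof}
Run ISTA from $0$ with the constant threshold $\mu\lambda$. By Lemma \ref{lem:track}, its $k$-th iterate tracks $\sT_\lambda^k0$. The ISTA map is nonexpansive and fixes any $\bar x\in\mathcal S(\lambda)$, so the iterates have norm at most $2\|\bar x\|_2$. By Proposition \ref{prop:moment}, the orbit $\sT_\lambda^k0$ is bounded in $\HH$. A nonexpansive map of a Hilbert space with a bounded orbit has a fixed point \cite{petryshyn}.

The bound on $e$ follows from Lemma \ref{lem:track}. With $v=\xi_\Lambda+h$, the left side of \eqref{energy} equals
\[
\tfrac12\|Ah\|_2^2+\sum_i(\lambda|v_i|-C_iv_i)+\langle e,h\rangle .
\]
This proves \eqref{energy}, because $v_i=h_i$ wherever $|C_i|<\lambda$.

Finally, take $h=\bar x-\xi_\Lambda$. The left side of \eqref{energy} is at most $0$, and $\E\|h\|_2^2=O(N)$. So $\E\|Ah\|_2^2=o(N)$, and therefore $c(\lambda)\approx C$.
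\end{IEEEproof}

Fix $\lambda$ and such a $\xi$. The equicorrelation set $\mathcal I=\{i:|C_i|=\lambda\}$ is equivariant. We show that its density is strictly below the bandwidth. The reason is that a derivative of $C$ with respect to the noise is band-limited and vanishes on $\mathcal I$.

\begin{proposition} \label{prop:density}
We have $C\in\mathbb D$ and $|\mathcal I|+\PP(C=0)<|\Omega|$.
\end{proposition}
\begin{IEEEproof}
Let $u$ be a finitely supported real sequence whose translate $u^{(i)}$ by $i$ is supported in $\Lambda$. Then $\sum_ju_jc_{i+j}(\lambda)=\langle Au^{(i)},r(\lambda)\rangle$, and $r(\lambda)$ is a $K$-Lipschitz function of $Z$. Under each boundary rule,
\[
\|Au^{(i)}\|_2^2=\|BJu^{(i)}\|_2^2\le\frac{2^d}{N'}\sum_\theta a(\theta)^2|\hat u(\theta)|^2\longrightarrow2^d\|a\hat u\|_{L^2}^2 .
\]
By Lemma \ref{lem:track}, each $C_j$ lies in $\mathbb D$, and $\|\nabla\sum_ju_jC_j\|_2\le K\|a\hat u\|_{L^2}$ almost surely.

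The variable $C$ is not constant. Otherwise it would be $0$ by symmetry, and \eqref{kkt} would give $\xi=0$ and $\sA Y=0$. But $\E(\sA Y)^2\ge\sigma^2\|a\|_{L^2}^2>0$. So there is a coordinate $Z_\alpha$ of $Z$ for which the random sequence $f_j=\partial C_j/\partial Z_\alpha$ is nonzero with positive probability.

Almost surely, $|\sum_ju_jf_j|\le K\|a\hat u\|_{L^2}$ for all finitely supported rational $u$. Hence $f\in\ell^2$, and the inequality extends to all real $u\in\ell^2$. Taking $\hat u=1_{\Omega^c}\hat f$ shows that $\hat f$ vanishes outside $\Omega$. Since gradients vanish on level sets, $f$ vanishes outside $S=\{j:C_j\notin\{0,\lambda,-\lambda\}\}$.

Thus $V(S,\Omega)\ne\{0\}$ with positive probability. Lemma \ref{lem:up} gives $|S|+|\Omega|>1$, which is the claim.
\end{IEEEproof}

\subsection{Uniqueness and the Limit of the Risk}

A second application of Lemma \ref{lem:up} shows that all approximate minimizers of moderate norm are close to each other. This takes the place of strong convexity.

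\begin{proposition} \label{prop:stable}
For all $L,\delta>0$, there is $\eta>0$ such that, with probability tending to one, every $v\in\R^\Lambda$ with
\[
\|v\|_2^2\le LN\quad\text{and}\quad F_\lambda(v)\le F_\lambda(\xi_\Lambda)+\eta N
\]
satisfies $\|v-\xi_\Lambda\|_1\le\delta N$.
\end{proposition}
\begin{IEEEproof}
Suppose that the claim fails for every $\eta=1/k$. In probability, $\|e\|_2^2/N\to0$ and $\|\xi_\Lambda\|_2^2/N\to\E\xi^2$. By the ergodic theorem, the empirical law of the translated fields $(C_{i+j})_{j\in\Z^d}$, $i\in\Lambda$, converges weakly in probability to the law of the field $C$. For each $k$, the failure event has probability bounded below along a subsequence of sizes. We can therefore choose, for each $k$, a size $N_k\ge k$, one realization of the labels, and a violating vector $v$, so that these three limits hold along the chosen sequence.

Everything is now deterministic. By \eqref{energy}, the vectors $h=v-\xi_\Lambda$ satisfy
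\begin{align} \label{hbounds}
\|h\|_2^2=O(N),\qquad\|Ah\|_2^2=o(N),\qquad\sum_i(\lambda-|C_i|)|h_i|=o(N),\qquad\|h\|_1>\delta N .
\end{align}
Let $\iota$ be uniform on $\Lambda$, and put $H^k_j=(Jh)_{\iota+j}$ for $j\in\Z^d$, with indices modulo $n'$. Then $\E(H^k_j)^2\le K$ for all $j$ and $k$. Along a subsequence, the pair of fields $(H^k_j,C_{\iota+j})_j$ converges in law to a pair $(H,C')$. Here $C'$ has the law of the field $C$, and $\E H_j^2\le K$. By the third relation in \eqref{hbounds}, $H$ vanishes outside $\mathcal I'=\{j:|C'_j|=\lambda\}$. By the first and the last, $\E|H_0|>0$.

Almost every point of $\Omega$ is a continuity point of $a$. So, by Proposition \ref{prop:density}, there is a compact set $\Theta$ with $|\Theta|>|\mathcal I|$ such that $a\ge t$ on the $t$-neighborhood of $\Theta$, for some $t>0$. Choose a sequence $\chi$ with $\chi_0=1$ such that $\hat\chi$ is smooth and supported within distance $t$ of $0$.

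For $\omega\in\Theta$, the map that sends $Jh$ to $\big(\sum_j\chi_je^{-\ii j\cdot\omega}(Jh)_{i+j}\big)_i$ is circulant. Its eigenvalues satisfy $|\hat\chi(\omega-\theta)|\le Ka(\theta)$. Hence
\[
\E\Big|\sum_j\chi_jH_j^ke^{-\ii j\cdot\omega}\Big|^2\le\frac KN\|BJh\|_2^2=\frac KN\|Ah\|_2^2\to0 .
\]
Since $\chi\in\ell^1$, the tails of this series are uniformly small in $L^2$, and we can pass to the limit. The sequence $f_j=\chi_jH_j$ is almost surely in $\ell^1$, and $\hat f(\omega)=0$ almost surely for each $\omega\in\Theta$. By continuity, $\hat f$ almost surely vanishes on all of $\Theta$.

Thus $f\in V(\mathcal I',\Theta^c)$. The set $\mathcal I'$ has the law of $\mathcal I$, and $|\mathcal I|+|\Theta^c|<1$. Lemma \ref{lem:up} gives $f=0$. So $H_0=0$, a contradiction.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem} \label{thm:main}
For every $\lambda>0$, the problem \eqref{limit} has exactly one minimizer $\xi(\lambda)$, and the map $\lambda\mapsto\xi(\lambda)\in\HH$ is continuous. Let $\nu_\lambda$ be the law of $(\xi(\lambda),X,C(\lambda))$, where $C(\lambda)=\sA(Y-\sA\xi(\lambda))$. Then, for all $0<\lambda_-<\lambda_+$,
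\begin{align} \label{wasserstein}
\sup_{\lambda\in[\lambda_-,\lambda_+]}\ \sup_{\bar x\in\mathcal S(\lambda)}\mathcal W_2\Big(\frac1N\sum_{i\in\Lambda}\delta_{(\bar x_i,\,x_{0,i},\,c_i(\lambda))},\ \nu_\lambda\Big)\to0\quad\text{in probability.}
\end{align}
In particular, \eqref{risk} holds with $R(\lambda)=\E(\xi(\lambda)-X)^2$. For fixed $\lambda$, every measurable choice of $\bar x\in\mathcal S(\lambda)$ tracks $\xi(\lambda)$.
\end{theorem}
\begin{IEEEproof}
Let $\xi=\xi(\lambda)$ be given by Lemma \ref{lem:exist}, and let $\xi'$ be any minimizer. By Lemma \ref{lem:track}, $(F_\lambda(\xi'_\Lambda)-F_\lambda(\xi_\Lambda))/N$ converges in probability to $\mathcal F_\lambda(\xi')-\mathcal F_\lambda(\xi)=0$. Proposition \ref{prop:stable} and the ergodic theorem give $\E|\xi'-\xi|\le\delta$ for every $\delta>0$. This proves uniqueness.

Let $\mathcal G_L$ be the event that $\|\bar x\|_4^4\le LN$ for all solutions with parameter in $[\lambda_-,\lambda_+]$. By Proposition \ref{prop:moment}, $\PP(\mathcal G_L)\ge1-K/L$. For $\bar x\in\mathcal S(\lambda')$, we have
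\[
F_\lambda(\bar x)-F_\lambda(\xi_\Lambda)\le|\lambda'-\lambda|\,(\|\bar x\|_1+\|\xi_\Lambda\|_1).
\]
So Proposition \ref{prop:stable} has the following consequence. Given $\lambda$, $L$ and $\delta$, there is a neighborhood $U$ of $\lambda$ in $[\lambda_-,\lambda_+]$ such that, on $\mathcal G_L$ and outside an event of vanishing probability, $\|\bar x-\xi(\lambda)_\Lambda\|_1\le\delta N$ for all solutions with parameter in $U$.

In particular, a uniformly chosen entry of $\bar x\in\mathcal S(\lambda)$ converges in law to $\xi(\lambda)$. Fatou's lemma gives $\E\xi(\lambda)^4\le K$. Using $\|h\|_2^2\le\|h\|_1^{2/3}\|h\|_4^{4/3}$, we can now choose $U$ so that
\begin{align} \label{local}
\PP\Big(\mathcal G_L\cap\Big\{\sup_{\lambda'\in U}\ \sup_{\bar x\in\mathcal S(\lambda')}\|\bar x-\xi(\lambda)_\Lambda\|_2^2>\delta N\Big\}\Big)\to0 .
\end{align}
Together with the fourth moment bounds, this shows that solutions at $\lambda$ track $\xi(\lambda)$.

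Take $L$ so large that $\PP(\mathcal G_L)\ge1/2$. For $\lambda'\in U$, solutions at $\lambda'$ track $\xi(\lambda')$. So \eqref{local} and the ergodic theorem give $\E(\xi(\lambda')-\xi(\lambda))^2\le\delta$. This proves continuity.

Finally, $\|c(\lambda')-C(\lambda)_\Lambda\|_2\le\|\bar x-\xi(\lambda)_\Lambda\|_2+\|e\|_2$, and the empirical law of $(\xi(\lambda)_i,X_i,C(\lambda)_i)$ converges to $\nu_\lambda$. Cover $[\lambda_-,\lambda_+]$ by finitely many of the sets $U$. On $\mathcal G_L$ and outside an event of vanishing probability, the left side of \eqref{wasserstein} is then at most an absolute constant times $\sqrt\delta$. Since $\delta$ and $L$ are arbitrary, \eqref{wasserstein} follows.
\end{IEEEproof}

\begin{remark}
The limit does not depend on the boundary rule. Because the convergence is uniform, any data-dependent choice $\hat\lambda\in[\lambda_-,\lambda_+]$ has MSE $R(\hat\lambda)+o(1)$ in probability. For the truncated DCT, the dispersed MSE of the LASSO reported in \cite{feng} at low noise must be a finite-size effect, since the theorem holds for every $\sigma>0$.
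\end{remark}

\section{Property of the Fixed Points}

We now return to the iteration \eqref{aista}. At a fixed point, we call $\lambda=\gamma\median(|z|)/\mu$ its \emph{parameter}. Define
\[
m_N(\lambda)=\median(|c(\lambda)|),\qquad m(\lambda)=\median(|C(\lambda)|).
\]
The second median is unique because $C(\lambda)\in\mathbb D$. By Theorem \ref{thm:main} and compactness, $m$ is continuous, and $m_N\to m$ in probability, uniformly on compact subsets of $(0,\infty)$. The function $m_N$ is continuous as well, and
\begin{align} \label{upper}
m_N(\lambda)^2\le2\|y\|_2^2/N,\qquad m(\lambda)^2\le2\E Y^2,\qquad m(\lambda)\le\lambda .
\end{align}

The next lemma is the fixed point condition of \cite[Theorem 1]{feng}, together with its converse.

\begin{lemma} \label{lem:fp}
Let $\gamma>1$ and $\lambda>0$. A vector $x$ is a fixed point of \eqref{aista} with parameter $\lambda$ if and only if $x\in\mathcal S(\lambda)$ and $\gamma m_N(\lambda)=\lambda$.
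\end{lemma}
\begin{IEEEproof}
Let $z=x+\mu A^T(y-Ax)$. We have $x=\soft(z,\mu\lambda)$ if and only if $x\in\mathcal S(\lambda)$. In that case $\mu|c_i(\lambda)|=\min(|z_i|,\mu\lambda)$, so $\mu m_N(\lambda)=\min(\median(|z|),\mu\lambda)$. Since $\gamma>1$, this equals $\mu\lambda/\gamma$ exactly when $\median(|z|)$ does.
\end{IEEEproof}

When the passband covers more than half of the frequencies, the parameter cannot be close to zero.

\begin{lemma} \label{lem:small}
If $|\Omega|>1/2$, there is $\lambda_0>0$ such that, with probability tending to one, every $x$ with at most $N/2$ nonzero entries satisfies $\|A^T(y-Ax)\|_\infty>\lambda_0$.
\end{lemma}
\begin{IEEEproof}
Choose $t,\epsilon>0$ with $|\{a>t\}|>1/2+\epsilon$. Lemma \ref{lem:track}, applied to $W'$, gives $\mathrm{tr}f(A^2)/N\to\int f(a^2)$ for continuous $f$. So for large $N$, the eigenvectors of $A$ with eigenvalue above $t$ span a space of dimension at least $(1/2+\epsilon)N$.

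Fix a support of size at most $N/2$. This space has a subspace of dimension $k\ge\epsilon N$ that is orthogonal to the corresponding columns of $A^2$. The projection of $Ay-A^2x$ onto the subspace is the same for all $x$ with that support. Given $x_0$, it is Gaussian with covariance at least $\sigma^2t^2I_k$. By the bound on its density, its norm is at most $\lambda_0\sqrt N$ with probability at most $(\mathrm e\lambda_0^2/(\epsilon\sigma^2t^2))^{k/2}$. This is below $4^{-N}$ for small $\lambda_0$, and there are at most $2^N$ supports.
\end{IEEEproof}

\begin{theorem} \label{thm:fixed}
Let $\mathcal L_\gamma=\{\lambda>0:\gamma m(\lambda)=\lambda\}$ and $\gamma_0=\inf_{\lambda>0}\lambda/m(\lambda)$. Then $1\le\gamma_0<\infty$, and the following statements hold.
\begin{enumerate}
\item Let $\gamma>1$ and $\epsilon>0$. With probability tending to one, for every fixed point $x^*$ of \eqref{aista} with parameter $\lambda^*\ge\epsilon$, there is $\lambda\in\mathcal L_\gamma$ with
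\[
|\lambda^*-\lambda|+\Big|\frac1N\|x^*-x_0\|_2^2-R(\lambda)\Big|\le\epsilon .
\]
\item For $\gamma>\gamma_0$, a fixed point with positive parameter exists with probability tending to one. For all but countably many such $\gamma$, the largest parameter converges in probability to $\lambda_\gamma=\max\mathcal L_\gamma$. The MSE of the fixed points with that parameter converges in probability to $R(\lambda_\gamma)$.
\item If $|\Omega|>1/2$, then $\gamma_0=1$, and 1) holds without the restriction $\lambda^*\ge\epsilon$. This covers every nonzero finite filter, since there $|\Omega|=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We have $\gamma_0\ge1$ by \eqref{upper}. If $|\Omega|\le1/2$, Proposition \ref{prop:density} gives $\PP(C(\lambda)=0)<1/2$. So $m>0$ and $\gamma_0<\infty$. The case $|\Omega|>1/2$ is part of 3).

1) By \eqref{upper}, there is a constant $\lambda_+$ such that, with probability tending to one, $\gamma m_N(\lambda)<\lambda$ for all $\lambda\ge\lambda_+$. On $[\epsilon,\lambda_+]$, the function $|\gamma m(\lambda)-\lambda|$ is bounded away from zero outside any neighborhood of $\mathcal L_\gamma$. The claim follows from Lemma \ref{lem:fp}, the uniform convergence of $m_N$, \eqref{risk} and the continuity of $R$.

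2) Some $\lambda$ satisfies $\gamma m(\lambda)>\lambda$. With probability tending to one, the same inequality holds for $m_N$, and the intermediate value theorem gives a fixed point.

The number $\lambda_\gamma$ is the largest $\lambda$ with $\gamma m(\lambda)\ge\lambda$. It is nondecreasing in $\gamma$, and hence continuous outside a countable set. Let $\gamma$ be a continuity point, and choose $\gamma'\in(\gamma_0,\gamma)$ with $\lambda_{\gamma'}>\lambda_\gamma-\epsilon$. Then $\gamma m(\lambda_{\gamma'})>\lambda_{\gamma'}$, while $\gamma m(\lambda)<\lambda$ for all $\lambda\ge\lambda_\gamma+\epsilon$. With probability tending to one, $m_N$ satisfies the same inequalities. The largest parameter is then within $\epsilon$ of $\lambda_\gamma$, and \eqref{risk} gives the limit of the MSE.

3) A fixed point has at most $N/2$ nonzero entries and satisfies $\|A^T(y-Ax^*)\|_\infty\le\lambda^*$. On the event of Lemma \ref{lem:small}, this forces $\lambda^*>\lambda_0$. On the same event, every solution at $\lambda_0$ has more than $N/2$ nonzero entries, so $m_N(\lambda_0)=\lambda_0$. Hence $m(\lambda_0)=\lambda_0$ and $\gamma_0=1$.
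\end{IEEEproof}

\begin{remark}
Wherever $m>0$, the random piecewise rational curve $\gamma(\lambda)=\lambda/m_N(\lambda)$ of \cite{feng} converges to the deterministic continuous curve $\lambda/m(\lambda)$. If $\mathcal L_\gamma$ is a single point, then all the fixed points covered by 1) have the same limiting MSE. We do not prove that $\mathcal L_\gamma$ is always a single point.
\end{remark}

\section{Convergence Analysis}

We now turn from the fixed points to the iterates. Throughout this section, $x^0=0$ and $0<\mu\le2$.

\subsection{Asymptotic Consistency of the Iterates}

The iteration \eqref{aista} follows a deterministic recursion in $\HH$. It plays the role that state evolution plays for Gaussian designs \cite{bayati}.

\begin{proposition} \label{prop:se}
Let $\gamma>1$, $\xi^0=0$, and
\begin{align} \label{se}
\zeta^k=\xi^k+\mu\sA(Y-\sA\xi^k),\qquad t_k=\gamma\median(|\zeta^k|),\qquad\xi^{k+1}=\soft(\zeta^k,t_k).
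\end{align}
Then these medians are unique, and the iterates of \eqref{aista} satisfy $x^k\approx\xi^k$. In particular, for every $k$, the MSE of $x^k$ converges in probability to $\E(\xi^k-X)^2$.
\end{proposition}
\begin{IEEEproof}
Suppose that $x^k\approx\xi^k$. Then $z^k\approx\zeta^k$ by Lemma \ref{lem:track}. Running ISTA with the deterministic thresholds $t_0,\dots,t_{k-1}$ gives another vector that tracks $\zeta^k$. That vector is a Lipschitz function of $Z$, with a constant independent of $N$. So $\zeta^k\in\mathbb D$ by Lemma \ref{lem:track}, and $|\zeta^k|$ has a unique median.

Hence $\gamma\median(|z^k|)\to t_k$ in probability. The convergence also holds in $L^2$, because $\median(|z^k|)^2\le2\|z^k\|_2^2/N$ and the right side converges in $L^1$. Since $\soft$ is $1$-Lipschitz in each argument, $x^{k+1}\approx\xi^{k+1}$.
\end{IEEEproof}

\subsection{Global Convergence with Averaged Thresholds}

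We do not know whether the thresholds $t_k$ always converge. Two changes make convergence provable at the same cost per iteration. We average the MAD estimates, and we shrink the iterate by a vanishing amount, as in the schemes of Browder \cite{browder} and Halpern \cite{halpern}.

Let $\clip$ be the projection onto an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Fix $\lambda^0$ in this interval, put $\epsilon_k=(k+2)^{-1/3}$, and iterate
\begin{align} \label{averaged}
\begin{aligned}
c^k&=A^T(y-Ax^k),\\
x^{k+1}&=(1-\epsilon_k)\soft(x^k+\mu c^k,\mu\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\frac{\clip(\gamma\median(|c^k|))-\lambda^k}{k+2}.
\end{aligned}
\end{align}

\begin{theorem} \label{thm:global}
Suppose that $\gamma m(\lambda_-)>\lambda_-$, that $\gamma m(\lambda_+)<\lambda_+$, and that $\mathcal L_\gamma$ has empty interior. Then there is a deterministic $\lambda^\infty\in\mathcal L_\gamma$ such that the iterates of \eqref{averaged} satisfy
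\[
\lim_{k\to\infty}\lim_{N\to\infty}\frac1N\E\|x^k-\bar x\|_2^2=0
\]
for every measurable choice of $\bar x\in\mathcal S(\lambda^\infty)$.
\end{theorem}
\begin{IEEEproof}
As in Proposition \ref{prop:se}, $\lambda^k$ converges to a constant $\ell_k$ as $N\to\infty$, and $x^k\approx\xi^k$, where now $\xi^{k+1}=(1-\epsilon_k)\sT_{\ell_k}\xi^k$. The numbers $\ell_k$ follow the last line of \eqref{averaged}, with $\sA(Y-\sA\xi^k)$ in place of $c^k$. In particular, $|\ell_{k+1}-\ell_k|=O(1/k)$. Norms below are those of $\HH$.

Let $u^k$ be the fixed point of the contraction $(1-\epsilon_k)\sT_{\ell_k}$. The operator $I-\sT_{\ell_k}$ is monotone. It vanishes at $\xi(\ell_k)$ and equals $-\epsilon_ku^k/(1-\epsilon_k)$ at $u^k$. Therefore
\begin{align} \label{browder}
\|u^k\|^2\le\langle u^k,\xi(\ell_k)\rangle ,
\end{align}
and $u^k$ is bounded. Along a subsequence with $\ell_k\to\ell$, we have $u^k-\sT_\ell u^k\to0$. For a nonexpansive map, this implies that every weak cluster point of $u^k$ is a fixed point \cite{browder}. By the uniqueness in Theorem \ref{thm:main}, $u^k\to\xi(\ell)$ weakly. By \eqref{browder} and the continuity of $\xi(\cdot)$, the convergence is strong. Hence $u^k-\xi(\ell_k)\to0$ along the whole sequence.

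Comparing two consecutive contractions gives
\[
\|u^{k+1}-u^k\|\le K\big(|\epsilon_{k+1}-\epsilon_k|+|\ell_{k+1}-\ell_k|\big)/\epsilon_k=O(k^{-2/3})=o(\epsilon_k).
\]
Thus $\|\xi^{k+1}-u^{k+1}\|\le(1-\epsilon_k)\|\xi^k-u^k\|+o(\epsilon_k)$. Since $\sum_k\epsilon_k=\infty$, we obtain $\xi^k-\xi(\ell_k)\to0$.

By the uniqueness of the limiting medians, it follows that
\[
\ell_{k+1}-\ell_k=\frac{\Phi(\ell_k)+o(1)}{k+2},\qquad\Phi(\lambda)=\clip(\gamma m(\lambda))-\lambda .
\]
The function $\Phi$ is continuous and nonzero at $\lambda_\pm$. Its zeros lie in $\mathcal L_\gamma$, so the points with $\Phi\ne0$ are dense. For large $k$, the sequence $\ell_k$ can cross such a point in only one direction. Hence $\ell_k$ converges to some $\lambda^\infty$. Since $\sum_k1/(k+2)=\infty$, we have $\Phi(\lambda^\infty)=0$. So $\lambda^\infty\in\mathcal L_\gamma$ and $\xi^k\to\xi(\lambda^\infty)$. The claim follows because $\bar x\approx\xi(\lambda^\infty)$.
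\end{IEEEproof}

\begin{remark}
The sets $\mathcal L_\gamma$ are disjoint, so the last hypothesis excludes only countably many $\gamma$. A suitable interval exists for every $\gamma>\gamma_0$. If $|\Omega|>1/2$, then for each $\gamma>1$ any small enough $\lambda_-$ and large enough $\lambda_+$ will do.
\end{remark}

\section{Conclusion \& Future Work}

We proved that the LASSO has a unique high-dimensional limit for deconvolution and super-resolution, at every spike density, bandwidth and positive noise level. The noise keeps the density of the equicorrelation set strictly below the bandwidth, and a set of that density cannot support a null vector of the filter. As a consequence, the iterates of ISTA with the MAD are asymptotically consistent, and its fixed points are described by the equation $\gamma m(\lambda)=\lambda$.

Three questions remain open.
\begin{enumerate}
\item Proposition \ref{prop:stable} rests on compactness and gives no rate. A quantitative version is needed to explain the slow concentration for the DCT at low noise, or to prove asymptotic normality.
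\item It remains to decide for which filters $\mathcal L_\gamma$ is a single point, and when the recursion \eqref{se} converges without averaging.
\item The proof uses the symmetry of the signal law and the Gaussian noise. Nonnegative spike trains and other noise laws need further arguments.
\end{enumerate}

\end{document}
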